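# On the Width Needed by Deep ReLU Networks to Attain Minimax Rates on General Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks in the neural tangent kernel (NTK) regime are known to attain minimax rates on general domains, at widths that are large powers of the sample size $n$. We show that a sublinear width suffices. For any fixed depth, with all layers trained, one pass of averaged stochastic gradient descent attains the minimax rate over the RKHS of the NTK at width $n^{\frac{(d+2)(d+3)}{(d+1)(2d+1)}}$, up to logarithms. This exponent is below $1$ for input dimension $d\ge4$ and tends to $1/2$. For full-batch gradient descent, width $n^{1+5/(2d+1)}$ suffices, again up to logarithms. Both results come from a sharp linearization theorem. Over the ball of radius $R$ around the initialization, the Jacobian of a network of width $m$, viewed as an operator into $L^2$, changes by $(R/\sqrt m)^{(d+1)/(d+3)}$ up to logarithms.

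## 1 Introduction

The NTK of Jacot et al. (2018) reduces the training of a very wide network to kernel regression. Li et al. (2024) carried out this reduction for multilayer ReLU networks on general domains of $\mathbb R^d$. They proved that the eigenvalue decay rate (EDR) of the NTK is $i^{-(d+1)/d}$ and deduced that the early-stopped network is minimax optimal. Their proof requires a width of at least $(n^2/\lambda_0)^{15}$, where $\lambda_0$ is the least eigenvalue of the kernel matrix. It leaves open whether the conclusion applies to networks whose size is comparable to that of the data.

The main obstacle is the discontinuity of the ReLU gates. For smooth activations, a parameter change of norm one changes the gradient of the network by about $m^{-1/2}$. For ReLU the corresponding bound is $m^{-1/6}$, because the change can be spent on the neurons that are nearly zero at a given input. Making even this error smaller than the statistical error requires $m\ge n^{3/2}$.

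However, one perturbation cannot be the worst one for many inputs at once. We quantify this for every depth when the inputs have a bounded density, and recover almost all of the smooth rate.

### 1.1 Related works

**Optimal rates through the NTK.** The closest works are Li et al. (2024) and Zhou et al. (2026a). The latter removes the dependence on $\lambda_0$ for deep ReLU networks, at a width polynomial in $n$, $d$ and the depth. For smooth activations, see Nitanda and Suzuki (2021) and Nguyen and Mücke (2024) on two-layer networks, and Zhou et al. (2026b) on deep ones. Polylogarithmic widths are known for classification under a margin condition (Ji and Telgarsky, 2020; Chen et al., 2021), where the linearization error need not vanish with $n$. We know of no sublinear width in the literature for the problem considered here.

**Linearization of wide networks.** The rate $m^{-1/2}$ for smooth networks is due to Liu et al. (2020). The pointwise rate $m^{-1/6}$ for deep ReLU networks is due to Allen-Zhu et al. (2019); see also Cao and Gu (2019). We borrow from Allen-Zhu et al. the use of sparse submatrices of the layer-to-layer Jacobians.

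**Kernel methods.** Rudi and Rosasco (2017) showed that a sublinear number of independent random features can give optimal rates. The tangent features of a deep network are dependent and move during training. Our treatment of the linear dynamics follows the standard analysis of averaged SGD (Dieuleveut and Bach, 2016).

### 1.2 Our contributions

Theorem 1 and Proposition 2 determine, up to logarithms, how much the Jacobian of a deep ReLU network can change near its initialization. Theorem 3 compares the initial Jacobian with the square root of the infinite-width NTK at the rate $m^{-1/2}$. Theorems 5 and 6 deduce minimax rates, with no logarithmic loss in the risk, at sublinear width for SGD and at nearly linear width for gradient descent.

### 1.3 Notations

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms. Constants $c,C$ may depend on $d$, the depth, the input distribution and the fixed parameters of the regression problem. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\ln m)^Cb$.

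An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-A})$ for every $A$. Suppose a statement holds w.o.p. at each point of a probability space, with uniform constants. By Fubini's theorem and Markov's inequality, w.o.p. it then holds outside a set of measure $m^{-A}$, for any fixed $A$. Cited tools are stated as (C1)–(C5) in Appendix C.

## 2 Analysis of the Tangent Operator

### 2.1 Setting of the neural network

Fix $d\ge3$ and $L\ge2$. Let $\mu$ be a probability measure on $\mathbb R^d$ with bounded support and a bounded Riemann-integrable density. We use the network of Li et al. (2024) with equal widths. Put $\alpha_0=\tilde x=(x,1)$ and
$$g_{l+1}=W_l\alpha_l\quad(0\le l\le L),\qquad \alpha_l=\sqrt{2/m}\,\sigma(g_l)\in\mathbb R^m\quad(1\le l\le L),$$
where $\sigma$ is the ReLU. The output is the scalar $g_{L+1}+b$, and all initial parameters are independent $N(0,1)$.

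The model $f(x;\theta)$ is $2^{-1/2}$ times the difference of two such networks with the same initialization, so $f(\cdot;\theta_0)=0$. Gradients are computed with $\sigma'(0)=0$. The *tangent operator* maps the parameter space to $L^2(\mu)$:
$$(J_\theta v)(x)=\langle\nabla_\theta f(x;\theta),v\rangle .$$
Thus $T_\theta=J_\theta J_\theta^*$ is the integral operator of the finite-width NTK.

Let $T$ be the integral operator of the infinite-width kernel
$$K^{\rm NT}(x,x')=1+|\tilde x||\tilde x'|\,Q_L(u),\qquad Q_L(u)=\sum_{r=0}^L\kappa_1^{(r)}(u)\prod_{j=r}^{L-1}\kappa_0(\kappa_1^{(j)}(u)).$$
Here $u$ is the cosine of the angle between $\tilde x$ and $\tilde x'$, superscripts denote iteration, and
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$
By Li et al. (2024, Theorem 10),
$$\lambda_i(T)\asymp i^{-(d+1)/d}.\tag{1}$$

### 2.2 The tangent operator near initialization

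**Theorem 1.** *There is a constant $C$ such that w.o.p., simultaneously for all $1\le R\le\sqrt m$ and $|\theta-\theta_0|\le R$,*
$$\|J_\theta-J_{\theta_0}\|\le\varepsilon(R),\qquad\|J_\theta-J_{\theta_0}\|_{\rm HS}^2\le\varepsilon(R),\qquad \varepsilon(R):=(\ln m)^C\Big(\frac R{\sqrt m}\Big)^{\frac{d+1}{d+3}}.$$

Since $(\sigma\circ h)'=\mathbf 1\{h>0\}h'$ almost everywhere for Lipschitz $h$, integration along a segment gives
$$\|f(\cdot;\theta_0+w)-J_{\theta_0}w\|\le R\,\varepsilon(R)\qquad(|w|\le R).\tag{2}$$
The exponent in Theorem 1 cannot be improved.

**Proposition 2.** *For any $R=R(m)\in[1,\sqrt m]$, with probability tending to one,*
$$\sup_{|\theta-\theta_0|\le R}\|J_\theta-J_{\theta_0}\|\gtrsim (R/\sqrt m)^{(d+1)/(d+3)}.$$

### 2.3 Comparison with the infinite-width kernel

**Theorem 3.** *W.o.p.,*
$$\sup_{\|\psi\|\le1}\Big|\,|J_{\theta_0}^*\psi|-\|T^{1/2}\psi\|\,\Big|\lessapprox m^{-1/2},\qquad|\operatorname{tr}T_{\theta_0}-\operatorname{tr}T|\lessapprox m^{-1/2}.$$

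The proof is in Appendix A. Comparing square roots resolves eigenvalues down to about $1/m$, whereas the bound $\|T_{\theta_0}-T\|\lessapprox m^{-1/2}$ stops at $m^{-1/2}$. The minimax principle now extends (1) to finite networks during training.

**Corollary 4.** *W.o.p., for all $1\le R\le\sqrt m$, all $|\theta-\theta_0|\le R$ and all $i$,*
$$\big|\lambda_i(T_\theta)^{1/2}-\lambda_i(T)^{1/2}\big|\lessapprox\varepsilon(R).$$
*In particular, $\lambda_i(T_\theta)\asymp i^{-(d+1)/d}$ for $i\le(m/R^2)^{d/(d+3)}(\ln m)^{-C}$.*

## 3 Application: Optimal Rates of Networks of Moderate Width

We observe $n$ independent pairs $(x_k,y_k)$, $0\le k<n$, with $x_k\sim\mu$ and $y_k=f^*(x_k)+\xi_k$. The noise is independent, centered and sub-Gaussian. We assume that $f^*$ lies in a fixed ball of the interpolation space $[\mathcal H]^s$, that is, $f^*=T^{s/2}h$ with $\|h\|\le C$. The minimax rate over this ball is $n^{-s(d+1)/(s(d+1)+d)}$ (Li et al., 2024, Proposition 13). Set
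$$t=n^{\frac{d+1}{s(d+1)+d}},$$
so that this rate equals $t^{-s}$.

Take $n$ even. One pass of SGD with tail averaging is
$$\theta_{k+1}=\theta_k-\eta\,(f(x_k;\theta_k)-y_k)\nabla f(x_k;\theta_k),\qquad\bar\theta=\frac2n\sum_{n/2<k\le n}\theta_k .$$

**Theorem 5.** *Let $s\ge2/(d+1)$ and $\eta=t/n$. There is a constant $C$ with the following property. Suppose*
$$m\ge t^{\,\omega}(\ln n)^C,\qquad\omega=(1-s)_++\frac{d+3}{d+1}\max\Big\{s,\frac{d+2}{d+1}\Big\}.$$
*Then for every $\delta\in(0,1)$ and all sufficiently large $n$, with probability at least $1-\delta$,*
$$\|f(\cdot;\bar\theta)-f^*\|^2\le C\delta^{-1}\,n^{-\frac{s(d+1)}{s(d+1)+d}}.$$

For $s=1$ we have $t^\omega=n^{\frac{(d+2)(d+3)}{(d+1)(2d+1)}}$, so $n^{1+O(1/d)}$ parameters suffice. The required width is sublinear whenever $d\ge4$ and $1\le s<d/2$.

The next result covers the discretizations of the gradient flow studied by Li et al. (2024).

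**Theorem 6.** *Let $s=1$ and $m\ge n^{1+5/(2d+1)}(\ln n)^C$. Let $\hat\theta$ be obtained by $\lceil t/\eta\rceil$ steps of gradient descent on $\frac1{2n}\sum_k(f(x_k;\theta)-y_k)^2$, with any step size $0<\eta\le c$. Then for every $\delta\in(0,1)$ and all sufficiently large $n$, with probability at least $1-\delta$,*
$$\|f(\cdot;\hat\theta)-f^*\|^2\le C_\delta\,n^{-(d+1)/(2d+1)}.$$

Both theorems are proved in Appendix B.

## 4 Proof of the Result on the Tangent Operator

We bound the change of the Jacobian pointwise by a weighted sum of indicators of *slabs* $\{x:|g_{l,j}(x)|\le\tau\}$ of the initial network. We then show that no family of these slabs overlaps much.

### 4.1 Preliminaries

It suffices to treat one of the two mirrored copies. The output bias has constant gradient and can be omitted. The remaining gradient is positively homogeneous in $\tilde x$. So, as in Li et al. (2024), we may replace $\tilde x$ by $\tilde x/|\tilde x|$ and $\mu$ by the normalized image $\nu$ of $|\tilde x|^2d\mu$. From now on $x\in\mathbb S^d$. The probability measure $\nu$ has bounded density and is supported in a cap $\{x_{d+1}\ge c\}$.

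A superscript $\theta$ marks quantities at the perturbed parameter. All other quantities are taken at $\theta_0$. Let $D_l=\operatorname{diag}\mathbf 1\{g_l>0\}$ and $\Psi_l(x)=\partial\alpha_l(x)/\partial\theta$. The derivatives in a direction $v=(V_0,\dots,V_L)$ satisfy
$$\dot g_1=V_0x,\qquad\dot g_{l+1}=V_l\alpha_l+W_l\Psi_lv=V_l\alpha_l+\sqrt{2/m}\,W_lD_l\dot g_l .\tag{3}$$
We write $\dot g_l(x;v)$ when the arguments matter.

W.o.p. $\|W_l\|\lesssim\sqrt m$ for all $l$. Put $\rho=R/\sqrt m\le1$. Induction over the layers shows that each $\alpha_l$ is $C$-Lipschitz and that, for all $x$ and $|v|\le1$,
$$|\alpha_l^\theta|+|\dot g^\theta_l|\lesssim1,\qquad|g_l^\theta-g_l|\lesssim R,\qquad|\alpha_l^\theta-\alpha_l|\lesssim\rho,\qquad\|\Psi_l\|\lesssim m^{-1/2}.\tag{4}$$
Whenever we use the randomness of $W_l$, we condition on $W_0,\dots,W_{l-1}$ and assume the bounds already obtained for them.

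**Lemma 7.** *W.o.p., for all $l\le L$ and all $v$,*
$$\sum_{j=1}^m\sup_x|\dot g_{l,j}(x;v)|^2\lesssim|v|^2\ln m .$$

*Proof.* The terms $V_l\alpha_l$ in (3) contribute $O(|v|^2)$. It remains to treat $W_l\Psi_l(x)v$.

Once the gates of the earlier layers are fixed, the preactivations of the next layer are $m$ linear forms in $x$. They produce at most $(m+1)^{d+1}$ gate patterns, so there are $m^{O(1)}$ patterns in total. For a fixed pattern, $\Psi_l(x)$ is linear in $x$. Evaluating at the coordinate vectors gives a family $\mathcal F$ of $m^{O(1)}$ matrices of norm $O(m^{-1/2})$, independent of $W_l$. Each row $W_{l,j}$ satisfies
$$\sup_x|W_{l,j}\Psi_l(x)v|\lesssim\max_{\Psi\in\mathcal F}|W_{l,j}\Psi v|.$$

Fix $\Psi^{(1)},\dots,\Psi^{(m)}\in\mathcal F$ and a unit vector $u\in\mathbb R^m$. The Gaussian vector $\sum_ju_jW_{l,j}\Psi^{(j)}$ has covariance of trace $O(1)$ and norm $O(1/m)$. Its length therefore exceeds $C+r$ with probability at most $e^{-cmr^2}$. There are $e^{O(m\ln m)}$ choices of the matrices and of $u$ in a $1/2$-net. A union bound with $r=C\sqrt{\ln m}$ finishes the proof. ∎

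For $1\le r<l\le L+1$, define the transfer matrices $M_{l,r}(x)$ by
$$M_{r+1,r}=\sqrt{2/m}\,W_r,\qquad M_{l+1,r}=\sqrt{2/m}\,W_lD_lM_{l,r}.$$
Their norms are $O(1)$. Call $x$ *regular* if, for every $k\ge1$, every submatrix of every $M_{l,r}(x)$ with at most $k$ rows and at most $k$ columns has norm at most $C\sqrt{k/m}\,\ln m$.

**Lemma 8.** *Each fixed $x$ is regular w.o.p.*

*Proof.* We have $M_{l,r}=W_{l-1}B$, where $B$ is independent of $W_{l-1}$ and $\|B\|\lesssim m^{-1/2}$. A given submatrix therefore has norm at most $Cm^{-1/2}(\sqrt k+z)$ with probability at least $1-e^{-z^2/2}$. Take $z=\sqrt k\ln m$ and sum over the at most $(m+1)^{2k}$ submatrices. ∎

### 4.2 The main lemma

Fix a layer $l\le L$ and $\tau\in[m^{-1/2},1]$, and let $Y_j=\mathbf 1\{|g_{l,j}|\le\tau\}\in L^2(\nu)$. Given the earlier layers, the $Y_j$ are independent and identically distributed. We first prove a Radon transform estimate of the type studied by Oberlin and Stein (1982).

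**Lemma 9.** *W.o.p. over the earlier layers, for every such $\tau$ and every measurable $\varphi$ with values in $[0,1]$,*
$$\big(\mathbb E\langle\varphi,Y_1\rangle^{d+1}\big)^{1/(d+1)}\lessapprox\tau\|\varphi\|+m^{-10}.$$

*Proof.* Fix $x_0,\dots,x_d$ in the cap. We claim that w.o.p.
$$\Big|\sum_iz_i\alpha_r(x_i)\Big|\ge c\Big|\sum_iz_ix_i\Big|\qquad\text{for all }z\in\mathbb R^{d+1},\ r\le L.\tag{5}$$
Suppose this holds for $r-1$, and let $E$ be the span of the vectors $\alpha_{r-1}(x_i)$. There is a unit vector $e\in E$ with $\langle e,\alpha_{r-1}(x_i)\rangle\ge c_1|\alpha_{r-1}(x_i)|$ for all $i$. For $r=1$, normalize the projection of the pole of the cap. For $r>1$, normalize the sum of the normalized vectors, whose mutual inner products are nonnegative.

Consider the rows of $W_{r-1}$ whose projection on $E$ lies within $c_1/2$ of $e$. They are active at every $x_i$. By Hoeffding's inequality, the sum of the outer products of these projections is w.o.p. at least $cmI_E$. Restricting $\alpha_r$ to these coordinates proves (5).

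By (5) and (C1), the probability that $Y_1(x_i)=1$ for all $i$ is at most $\mathbb P(|\langle\zeta,x_i\rangle|\le\tau/c\text{ for all }i)$, where $\zeta\sim N(0,I_{d+1})$. Integrating over the tuples, and allowing for a negligible exceptional set, gives
$$\mathbb E\langle\varphi,Y_1\rangle^{d+1}\le\mathbb E\Big(\int\varphi(x)\,\mathbf 1\{|\langle\zeta,x\rangle|\le\tau/c\}\,d\nu\Big)^{d+1}+m^{-10(d+1)}.$$

For $e\in\mathbb S^d$, let $(B_\delta\varphi)(e)=\int\varphi\,\mathbf 1\{|\langle e,x\rangle|\le\delta\}\,d\nu$. Since $d\ge3$, planar projections of $\nu$ have bounded density. The kernel of $B_\delta B_\delta^*$ is therefore at most $C\delta^2/\sin\angle(e,e')$. The function $1/\sin\angle(e,\cdot)$ belongs to $L^{(d+1)/2}(\mathbb S^d)$. Young's inequality bounds $B_\delta B_\delta^*:L^{(d+1)/d}\to L^{d+1}$ by $C\delta^2$, and hence
$$\|B_\delta\varphi\|_{L^{d+1}}\lesssim\min(1,\delta)\|\varphi\|.$$
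Apply this with $\delta=\tau/(c|\zeta|)$. The direction of $\zeta$ is independent of its length, and $\mathbb E\min(1,\delta)^{d+1}\lesssim\tau^{d+1}\ln m$. ∎

**Lemma 10.** *W.o.p., for all layers, all $\tau\ge m^{-1/2}$ and all sets $K\subseteq\{1,\dots,m\}$ of size $k\geq1$,*
$$\Big\|\sum_{j\in K}Y_j\Big\|^2\lessapprox k^2\tau^2(m/k)^{2/(d+1)}+k .$$

*Proof.* The case $\tau\ge1$ is trivial, and by monotonicity we may take $\tau$ dyadic. Fix $\varphi$ with values in $[0,1]$. Put $X_j=\langle\varphi,Y_j\rangle\in[0,\|\varphi\|_{L^1}]$ and $z=(\frac mk\mathbb EX_1^{d+1})^{1/(d+1)}$, so that $m\,\mathbb E(X_1-z)_+\le kz$. By Chernoff's bound, with probability at least $1-e^{-u}$, every $K$ of size $k$ satisfies
$$\sum_{j\in K}X_j\le kz+\sum_{j=1}^m(X_j-z)_+\le3kz+u\|\varphi\|_{L^1}.$$

Apply this to each average $\varphi=q^{-1}\sum_{i\le q}Y_{j_i}$ with $q\le m$, conditionally on the rows $j_1,\dots,j_q$. Those rows contribute at most $q\|\varphi\|_{L^1}$ themselves. The choice $u=q\ln^2m$ permits a union bound over the $m^q$ tuples. By Lemma 9, w.o.p. all such averages and all $K$ satisfy
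$$\sum_{j\in K}\langle\varphi,Y_j\rangle\lessapprox k(m/k)^{1/(d+1)}\tau\|\varphi\|+q\|\varphi\|_{L^1}+1.\tag{6}$$

We finish with Maurey's sampling argument. Let $\varphi_K=k^{-1}\sum_{j\in K}Y_j$ and $a=\|\varphi_K\|\le1$. If $a\le1/m$, there is nothing to prove. Otherwise draw $q=\lceil1/a\rceil$ indices independently and uniformly from $K$. Their average $\varphi$ has mean $\varphi_K$, and
$$\mathbb E\|\varphi\|_{L^1}\le a,\qquad\mathbb E\|\varphi\|^2\le a^2+a/q\le2a^2.$$
Averaging (6) gives $ka^2\lessapprox k(m/k)^{1/(d+1)}\tau a+1$. Solving for $a$ proves the lemma. ∎

### 4.3 Proof of Theorem 1

Work on the events of Lemmas 7 and 10, and assume that the non-regular points have measure at most $m^{-10}$. By (4), those points can be ignored. Fix $w=\theta-\theta_0$ with $|w|\le R$, and fix $|v|\le1$. For a large constant $C_0$, define
$$c_j=\frac{C_0\ln m}{\sqrt m}+\max_{l\le L}\sup_x\big(|\dot g_{l,j}(x;v)|+|\dot g_{l,j}(x;w/R)|\big),$$
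$$S(x)=R+\sum_{l\le L}\sum_{j\le m}c_j\mathbf 1\{|g_{l,j}(x)|\le3Rc_j\}.$$
Lemma 7 gives $\sum_jc_j^2\lessapprox1$. Fix a regular $x$. Let $\Delta_l=D_l^\theta-D_l$, and let $I_l$ be the set of gates of layer $l$ that have changed.

**Step 1: the changed gates.** We claim that
$$\sum_{l\le L}\sum_{j\in I_l}c_j\lesssim S(x).\tag{7}$$
We have
$$\sigma(g_r^\theta)-\sigma(g_r)=D_r(g_r^\theta-g_r)+\Delta_rg_r^\theta .$$
The last vector is supported on $I_r$. It is bounded coordinatewise by $|g_r^\theta-g_r|$, so its norm is $O(R)$. Also $|(W_r^\theta-W_r)(\alpha_r^\theta-\alpha_r)|\lesssim R\rho$. Unrolling the layers gives
$$g_l^\theta-g_l=\dot g_l(x;w)+z+z',\qquad z=\sum_{r<l}M_{l,r}\Delta_rg_r^\theta,\qquad|z'|\lesssim R\rho .$$
If $j\in I_l$, then $|g_{l,j}|\le|g^\theta_{l,j}-g_{l,j}|$. Hence at least one of the following holds:
$$|g_{l,j}|\le3Rc_j,\qquad|z_j|>Rc_j,\qquad|z_j'|>Rc_j.$$

Let $F_l=1+\sum_{r<l}|I_r|$. By regularity, the restriction of $z$ to any set of at most $F_l$ coordinates has norm at most $C_1R\sqrt{F_l/m}\,\ln m$. Choose $C_0\ge\max(C_1,1)$. Then fewer than $F_l$ indices satisfy $|z_j|>Rc_j$, and the Cauchy–Schwarz inequality gives
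$$\sum_{|z_j|>Rc_j}c_j\le\frac1R\sum_{|z_j|>Rc_j}|z_j|\lesssim\frac{F_l\ln m}{\sqrt m}\lesssim1+\sum_{r<l}\sum_{j\in I_r}c_j .$$
For the third alternative,
$$\sum_{|z'_j|>Rc_j}c_j\le\sum_j\frac{|z_j'|^2}{R^2c_j}\lesssim\rho^2\sqrt m\le R.$$
Induction on $l$ proves (7). In particular, $F=F_{L+1}$ satisfies $F\ln m/\sqrt m\lesssim S(x)$.

**Step 2: the Jacobian.** Subtract (3) from its version at $\theta$, both in the direction $v$. By (4),
$$\dot g_l^\theta-\dot g_l=\sum_{r<l}M_{l,r}\Delta_r\dot g_r^\theta+O(\rho),\tag{8}$$
with the error measured in Euclidean norm. Take $l=L+1$ and split $\dot g_r^\theta=\dot g_r+(\dot g_r^\theta-\dot g_r)$.

The entries of $M_{L+1,r}$ are $O(\ln m/\sqrt m)$, and $|\dot g_{r,j}|\le c_j$. By (7), the first part contributes $O(S(x)\ln m/\sqrt m)$. For the second part, insert (8) again. Regularity bounds each term $M_{L+1,r}\Delta_rM_{r,r'}\Delta_{r'}\dot g^\theta_{r'}$ by $CF\ln^2m/m$. Since $\rho\le S(x)/\sqrt m$, we obtain
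$$|\dot g_{L+1}^\theta(x;v)-\dot g_{L+1}(x;v)|\lesssim S(x)\ln m/\sqrt m .\tag{9}$$

Equation (8) also bounds the left side of (9) by $C(\sqrt{F/m}\,\ln m+\rho)$ for all unit directions at once. Therefore
$$|\nabla g_{L+1}^\theta(x)-\nabla g_{L+1}(x)|^2\lesssim S(x)\ln m/\sqrt m.\tag{10}$$

**Step 3: integration.** Split the indices into $O(\ln m)$ classes $K=\{j:b/2<c_j\le b\}$. A class has size $k\lessapprox b^{-2}$. Apply Lemma 10 with $\tau=3Rb$, together with the trivial bound $\|\sum_KY_j\|\le k$. This gives
$$b^2\Big\|\sum_{j\in K}Y_j\Big\|^2\lessapprox1+\min\big\{k,\ R^2(m/k)^{\frac2{d+1}}\big\}\lesssim R^{\frac{2(d+1)}{d+3}}m^{\frac2{d+3}}.\tag{11}$$
Hence $\|S\|/\sqrt m\lessapprox\rho^{(d+1)/(d+3)}$. Now (9) gives the operator bound and (10) gives the Hilbert–Schmidt bound. ∎

### 4.4 Sharpness of the exponent

We first record a Gaussian identity. Let $W\sim N(0,I)$, let $\alpha,\alpha'$ be nonzero vectors with cosine $u$, and let $N$ be a square matrix. Splitting $W$ into its projection on $\operatorname{span}(\alpha,\alpha')$ and the independent remainder gives
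$$\mathbb E\big[2\cdot\mathbf 1\{W^\top\alpha>0,\ W^\top\alpha'>0\}\,W^\top NW\big]=\kappa_0(u)\operatorname{tr}N+O(\|N\|).\tag{12}$$

*Proof of Proposition 2.* We use the original coordinates and perturb one copy. Let $a=c_0(R^2/m)^{1/(d+3)}$ with $c_0$ small, and let $K$ index the rows of $W_0$ of norm at most $a$. With probability tending to one, $k=|K|\asymp ma^{d+1}$.

For $\iota\ge0$, let $\theta^\iota$ replace these rows by $(0,\dots,0,\iota)$. For small $\iota$ we have $|\theta^\iota-\theta_0|^2\lesssim c_0^{d+3}R^2$. So these parameters lie in the ball, and their hidden layers do not vanish, by (4) and by (13) below.

Let $v$ be supported on the biases of the rows in $K$. Then $J_{\theta^0}v=0$. On the other hand, as $\iota\downarrow0$, for almost every $x$,
$$(J_{\theta^\iota}v)(x)\to m^{-1/2}\sum_{j\in K}v_j\langle W_1e_j,\gamma(x)\rangle,\qquad\gamma=\frac{\partial g_{L+1}}{\partial g_2}\Big|_{\theta^0}.$$
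The columns $W_1e_j$, $j\in K$, are independent of $\gamma$, because they receive zero input at $\theta^0$. Test against the constant function and maximize over unit $v$. With probability tending to one,
$$\liminf_{\iota\downarrow0}\|J_{\theta^\iota}-J_{\theta^0}\|\gtrsim\sqrt{k/m}\ \Big|\int\gamma\,d\mu\Big|.$$

Let $B_l=\partial\alpha_l/\partial g_2$ at $\theta^0$, so $\|B_l\|\lesssim m^{-1/2}$. By (12) and the law of large numbers, $\operatorname{tr}B_L(x)B_L(x')^\top$ equals a product of $L-1$ values of $\kappa_0$, up to $o_P(1)$. Each value is at least $1/2$, because the hidden layers have nonnegative entries. Also $\langle\gamma(x),\gamma(x')\rangle=W_LB_L(x)B_L(x')^\top W_L^\top$ differs from this trace by $o_P(1)$.

These quantities are bounded, so integration gives $|\int\gamma\,d\mu|^2\ge2^{1-L}-o_P(1)$. Since $\sqrt{k/m}\asymp(R/\sqrt m)^{(d+1)/(d+3)}$, the triangle inequality finishes the proof. ∎

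## 5 Conclusion

In $L^2$, a deep ReLU network is almost as close to its linearization as a smooth one. The remaining loss is already caused by first-layer neurons with small initial weights. As a result, the EDR of the NTK on a general domain yields optimal rates for networks much narrower than the sample size.

Our results have three limitations. The dimension and depth are fixed, and the inputs are bounded. Sublinear width is proved only for one-pass SGD. Finally, although the exponent of Theorem 1 is sharp, we do not show that the widths in Theorems 5 and 6 are necessary, since training need not find the worst point of the ball.

## Appendix A. Convergence of the Initial Tangent Operator

### A.1 A distance between kernels

For positive operators, define the metric
$$\mathsf d(A,B)=\sup_{\|\psi\|\le1}\big|\langle\psi,A\psi\rangle^{1/2}-\langle\psi,B\psi\rangle^{1/2}\big|.$$
We identify kernels with their integral operators on $L^2(\nu)$ and write $\circ$ for the pointwise product. We use five elementary facts.

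- (a) $\mathsf d(A,B)^2\le\|A-B\|$.
- (b) $\mathsf d(\sum A_i,\sum B_i)^2\le\sum\mathsf d(A_i,B_i)^2$.
- (c) If $G$ is a positive kernel with $G(x,x)\le1$, then $\mathsf d(A\circ G,B\circ G)\le\mathsf d(A,B)$. To see this, write $G=\sum_i h_i\otimes h_i$ and test with the functions $h_i\psi$.
- (d) $\mathsf d(A\circ(h\otimes h),A)\le\|A\|^{1/2}\|h-1\|_\infty$.
- (e) If $X,X'\ge0$ and $|X'^2-X^2|\le r(X+r)$, then $|X'-X|\le2r$.

**Lemma 11.** *Let $Z_1,\dots,Z_m$ be i.i.d. positive operators. Suppose that $(\mathbb E\|Z_1\|^q)^{1/q}\le b$ for $q=\lceil\ln^2m\rceil$, and that $\mathbb E\operatorname{tr}Z_1\le m^Cb$. Then w.o.p.*
$$\mathsf d\Big(\frac1m\sum_jZ_j,\ \mathbb EZ_1\Big)\lessapprox\sqrt{b/m}.$$

*Proof.* Replace $Z_j$ by zero when $\|Z_j\|>3b$. W.o.p. this changes no term, and it changes the mean by at most $3^{1-q}b$ in norm. Let $\bar Z$ be the new mean and $\hat Z$ the sample mean.

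For dyadic $\lambda\in[b/m,2b]$, apply (C2) to $m^{-1}(\bar Z+\lambda)^{-1/2}(Z_j-\bar Z)(\bar Z+\lambda)^{-1/2}$. These terms have norm $O(b/(m\lambda))$ and total variance at most $\frac{Cb}{m\lambda}\bar Z(\bar Z+\lambda)^{-1}$. So w.o.p., for all unit $\psi$,
$$|\langle\psi,(\hat Z-\bar Z)\psi\rangle|\lessapprox\sqrt{b/(m\lambda)}\,(\langle\psi,\bar Z\psi\rangle+\lambda).$$
Choose $\lambda\asymp\max(\langle\psi,\bar Z\psi\rangle,b/m)$ and use (e). ∎

### A.2 One layer

A prime denotes evaluation at $x'$. Put
$$A_l=\langle\alpha_l,\alpha_l'\rangle,\qquad a_l=|\alpha_l|,\qquad u_l=\frac{A_l}{a_la_l'},\qquad\Theta_l=\operatorname{tr}(\Psi_l\Psi_l'^\top),\qquad\vartheta=\frac{\ln m}{\sqrt m}.$$
Given the earlier layers, $A_l$ has mean $a_{l-1}a_{l-1}'\bar u_l$, where $\bar u_l=\kappa_1(u_{l-1})$. Apply Bernstein's inequality on a $1/m$-net and use Lipschitz continuity. W.o.p., uniformly in $x,x'$,
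$$A_l=a_{l-1}a_{l-1}'\bar u_l+O(\vartheta),\qquad a_l=1+O(\vartheta),\qquad u_l=\kappa_1^{(l)}(\langle x,x'\rangle)+O(\vartheta).\tag{13}$$
By convexity, $\kappa_1(u)\le(1+u)/2$. So for $l\geq 1$ and $1\le p\le1/\vartheta$,
$$\sup_x\int(\bar u_l+C\vartheta)^p\,d\nu(x')\lesssim\sup_x\int e^{-cp|x-x'|^2}d\nu(x')\lesssim p^{-d/2}.\tag{14}$$

**Lemma 12.** *Let $P(u)=\sum_pb_pu^p$ with $b_p\ge0$ and $P(1)-P(u)\lesssim\sqrt{1-u}$ on $[0,1]$. Let $G$ be a positive kernel bounded by $C$ and determined by the layers before $l$. Then w.o.p.*
$$\mathsf d\big(G\circ P(u_l),\ G\circ P(\bar u_l)\big)\lessapprox m^{-1/2}.$$

*Proof.* All powers of kernels are pointwise. Write $\bar u=\bar u_l$ and
$$\hat u=\frac{A_l}{a_{l-1}a_{l-1}'}=\frac1m\sum_j\phi_j\otimes\phi_j,\qquad\phi_j=\frac{\sqrt2\,\sigma(g_{l,j})}{a_{l-1}}.$$
Each $\|\phi_j\|_\infty$ is sub-Gaussian with a constant parameter, because $\alpha_{l-1}$ is Lipschitz.

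Fix $1\le p\le1/\vartheta$, and put $r=p^{-d/4}m^{-1/2}$ and $H=G\circ\bar u^{p-1}$. By (14) and Schur's test, $\|H\|\lesssim p^{-d/2}$. Lemma 11, applied to $H\circ(\phi_j\otimes\phi_j)$, gives $\mathsf d(H\circ\hat u,H\circ\bar u)\lessapprox r$. Taylor's formula gives
$$\hat u^p-\bar u^p=p\,\bar u^{p-1}(\hat u-\bar u)+O\big(p(p-1)\vartheta^2(\bar u+C\vartheta)^{p-2}\big).$$
After multiplication by $G$, the remainder has operator norm $\lessapprox p^2r^2$, again by (14). For unit $\psi$ and $X^2=\langle\psi,(G\circ\bar u^p)\psi\rangle$, we therefore have
$$|\langle\psi,(G\circ\hat u^p)\psi\rangle-X^2|\lessapprox pr(X+pr).$$
By (e), $\mathsf d(G\circ\hat u^p,G\circ\bar u^p)\lessapprox pr$.

Next, $u_l^p=\hat u^p\circ(h\otimes h)$ with $h=(a_{l-1}/a_l)^p=1+O(p\vartheta)$. So (d) and (14) give
$$\mathsf d(G\circ u_l^p,G\circ\bar u^p)^2\lessapprox p^{2-d/2}/m\le p^{1/2}/m .$$

Evaluating $P$ at $1-1/k$ shows that $\sum_{p>k}b_p\lesssim k^{-1/2}$. Hence $\sum_{p\le1/\vartheta}b_pp^{1/2}\lesssim\ln m$. Since $0\le u_l,\bar u\le1$, (14) also shows that the terms with $p>1/\vartheta$ have total operator norm $O(\vartheta^{(d+1)/2})=O(\vartheta^2)$ for both kernels. Facts (a) and (b) finish the proof. ∎

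### A.3 Proof of Theorem 3

We use the reduction of Section 4.1. The output bias adds the same kernel to both sides, so it can be omitted by (b). Define
$$\mathcal K_l=\Theta_l\circ P_{L-l}(u_l)+(a_l\otimes a_l)\circ Q_{L-l}(u_l),\qquad P_k(u)=\prod_{j=0}^{k-1}\kappa_0(\kappa_1^{(j)}(u)).$$
This is the NTK obtained when the layers after $l$ have infinite width. In particular, $\mathcal K_0$ is the limiting kernel and $\mathcal K_L=\Theta_L+A_L$.

The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients. The first is $1/2$-Hölder and the second is Lipschitz. So Lemma 12 applies to every $P_k$ and $Q_k$.

**Hidden layers.** Given the earlier layers, $\Theta_l$ is the average of the i.i.d. positive kernels
$$2\cdot\mathbf 1\{g_{l,j}>0,\ g'_{l,j}>0\}\big(A_{l-1}+W_{l-1,j}\Psi_{l-1}\Psi_{l-1}'^\top W_{l-1,j}^\top\big).$$
Their traces are sub-exponential with a constant parameter. By (12) and (4), their mean is $\bar\Theta_l+O(1/m)$ pointwise, where $\bar\Theta_l=\kappa_0(u_{l-1})\circ(A_{l-1}+\Theta_{l-1})$. Lemma 11 and (a) give $\mathsf d(\Theta_l,\bar\Theta_l)\lessapprox m^{-1/2}$.

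In $\mathcal K_l$, first replace $\Theta_l$ by $\bar\Theta_l$, using (c). Then replace the factors $a_l$ by $a_{l-1}$, using (d). Finally replace $u_l$ by $\bar u_l$, using Lemma 12. The result is exactly $\mathcal K_{l-1}$. Hence $\mathsf d(\mathcal K_L,\mathcal K_0)\lessapprox m^{-1/2}$.

**Output layer.** The kernel of the finite network is $A_L+W_L\Psi_L\Psi_L'^\top W_L^\top$. With $N_\psi=\int\psi\,\Psi_L\,d\nu$, it remains to show that
$$\sup_{\|\psi\|\le1}\big|\,|W_LN_\psi|-\|N_\psi\|_{\rm HS}\big|\lessapprox m^{-1/2}.\tag{15}$$
We have $\|N_\psi\|\lesssim m^{-1/2}$. Let $(\psi_i)$ be an orthonormal basis of the span of the entries of $\Psi_L$, which has dimension $m^{O(1)}$. By Parseval's identity,
$$\sum_iN_{\psi_i}N_{\psi_i}^\top=\int\Psi_L\Psi_L^\top d\nu,\qquad\sum_iN_{\psi_i}^\top N_{\psi_i}=\int\Psi_L^\top\Psi_L\,d\nu .$$
Both matrices have norm $O(1/m)$.

By (C3), the set $\{N_\psi:\|\psi\|\le1\}$ has metric entropy $\lessapprox1/(mr^2)$ at scale $r$ in operator norm. Using the volumetric bound at scales below $m^{-C}$, its entropy integral is $\lessapprox m^{-1/2}$. Apply (C4) to the subsets where $\|N_\psi\|_{\rm HS}\le r$, for dyadic $r\in[m^{-1/2},C]$. W.o.p., on each subset,
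$$\big||W_LN_\psi|^2-\|N_\psi\|_{\rm HS}^2\big|\lessapprox rm^{-1/2}.$$
Fact (e) gives (15).

**Traces.** Fix $x=x'$. By (13) and the scalar Bernstein inequality, each replacement above changes the value of the kernel by $\lessapprox m^{-1/2}$, w.o.p. The kernels are bounded, so integration over $x$ proves the trace estimate. ∎

## Appendix B. Omitted Proofs

Write $J=J_{\theta_0}$, $\Sigma=J^*J$, $f_w=f(\cdot;\theta_0+w)$ and $J_w=J_{\theta_0+w}$. Put $N=t^{d/(d+1)}$, so that $N/n=t^{-s}$. We fix an initialization satisfying (4) and Theorems 1 and 3. Let $\varepsilon_0=(\ln m)^Cm^{-1/2}$ bound both errors in Theorem 3.

### B.1 The linearized model

**Lemma 13.** *Under either width condition, for large $n$,*
$$\sum_i\min\{1,t\lambda_i(\Sigma)\}\lesssim N,\qquad f^*=T_{\theta_0}^{s/2}h+h_0\quad\text{with }\|h_0\|\lesssim t^{-s/2}.$$

*Proof.* In both cases $m\ge t^{\max(s,1)+c}$, so $\varepsilon_0\le t^{-1/2}$. Theorem 3 gives $\lambda_i(\Sigma)\ge\lambda_i(T)-2\varepsilon_0\lambda_i(T)^{1/2}$. Subtracting the leading eigenvalues from the trace and using (1),
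$$\sum_{i>N}\lambda_i(\Sigma)\le\sum_{i>N}\lambda_i(T)+\varepsilon_0+2\varepsilon_0\sum_{i\le N}\lambda_i(T)^{1/2}\lesssim N^{-1/d}=N/t .$$
This proves the first claim.

Theorem 3 also gives $\|T_{\theta_0}-T\|\lesssim\varepsilon_0$. For $\lambda>0$ it gives $T_{\theta_0}+\lambda\preceq(1+\varepsilon_0/\sqrt\lambda)^2(T+\lambda)$, and the same with the two operators exchanged. Hence
$$\|(T_{\theta_0}+\lambda)^{-1}-(T+\lambda)^{-1}\|\lesssim\lambda^{-1}\min\{1,\ \varepsilon_0/\sqrt\lambda,\ \varepsilon_0/\lambda\}.$$
For $0<a<1$, insert this into
$$A^a-B^a=\frac{\sin\pi a}\pi\int_0^\infty\lambda^a\big[(B+\lambda)^{-1}-(A+\lambda)^{-1}\big]d\lambda .$$
We get $\|T_{\theta_0}^a-T^a\|\lessapprox\varepsilon_0^{\min(2a,1)}$. Any $a\ge1$ is an integer multiple of a number in $[1/2,1)$, so telescoping extends the bound to all $a>0$. Take $a=s/2$. ∎

### B.2 Proof of Theorem 5

Put
$$R_0=t^{(1-s)_+/2},\qquad R=R_0\ln^2n,\qquad\varepsilon=\varepsilon(R),\qquad\bar Q=R_0^2+t^2/n.$$
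Then $t^s\bar Q\asymp t^{\max\{s,(d+2)/(d+1)\}}$. The width condition therefore gives
$$\varepsilon^2(R^2+\bar Q)\le t^{-s},\qquad\varepsilon^2\le1/t.\tag{16}$$
Since $s\ge2/(d+1)$, we also have $\bar Q\lesssim N$ and $\eta\le n^{-c}$. Note that $\eta N=t^{1-s}\le R_0^2$.

Let $w_k=\theta_k-\theta_0$. Let $k_*$ be the first index with $|w_k|>R$, or $n$ if there is none. Put $A=I-\eta\Sigma$ and $\phi_k=\nabla f(x_k;\theta_0)$. For $k<k_*$, define
$$r_k=f_{w_k}-f^*,\qquad e_k=-J^*(f_{w_k}-Jw_k)-(J_{w_k}-J)^*r_k,$$
$$\zeta_k=\xi_k\big(\nabla f(x_k;\theta_k)-\phi_k\big)-\big(r_k(x_k)\nabla f(x_k;\theta_k)-J_{w_k}^*r_k\big).$$
Set these three quantities to zero for $k\ge k_*$. The $\zeta_k$ are martingale differences. By the Hilbert–Schmidt bound in Theorem 1, their conditional second moments are $O(\varepsilon+\|r_k\|^2)$. For $k<k_*$,
$$w_{k+1}=Aw_k+\eta\,(J^*f^*+\xi_k\phi_k+\zeta_k+e_k).$$
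Let $w^b,w^\xi,w^\zeta,w^e$ solve this linear recursion from zero, each with one of the four inputs. Their sum equals $w_k$ for $k\le k_*$.

**Bias.** Lemma 13 and spectral calculus give
$$|w_k^b|\lesssim R_0\quad(k\le n),\qquad\|Jw_k^b-f^*\|=\|(I-\eta T_{\theta_0})^kf^*\|\lesssim t^{-s/2}\quad(n/2\le k\le n).\tag{17}$$

**Accumulated residual.** Put $w^*=w_n^b$ and $Q=\eta\sum_k\|r_k\|^2$. We use the standard descent argument, as in Cao and Gu (2019). For $k<k_*$, (2), (16) and (17) give $\|J_{w_k}(w_k-w^*)-r_k\|\lesssim t^{-s/2}$. Conditionally on the past, therefore,
$$\mathbb E_k|w_{k+1}-w^*|^2\le|w_k-w^*|^2-\eta\|r_k\|^2+C\eta t^{-s}+C\eta^2(1+\|r_k\|^2).$$
Summing up to $k_*$ gives $\mathbb EQ\lesssim\bar Q$. It follows that
$$\eta^2\,\mathbb E\sum_k|\zeta_k|^2\lesssim\eta(t\varepsilon+\bar Q)\lesssim\eta N=t^{1-s}.\tag{18}$$

**The iterates stay in the ball.** Since $\|A\|\le1$, expanding the square and stopping at $k_*$ bounds $\mathbb E|w^\zeta_{k_*}|^2$ by (18).

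Since $\eta\sum_{j<n}\|A^jJ^*\|\lesssim\sqrt t$, we have $\max_k|w_k^e|^2\lesssim t\varepsilon^2(R^2+Q)$. By (16), its mean is $O(R_0^2)$.

Lemma 13 gives $\mathbb E|w_k^\xi|^2\lesssim\eta^2\sum_{j<n}\operatorname{tr}(\Sigma A^{2j})\lesssim\eta N$. Applying (C5) with $q=\ln n$ yields $\mathbb E\max_k|w_k^\xi|^2\lesssim R_0^2\ln^2n$.

By Markov's inequality, $\mathbb P(|w_{k_*}|>R)\lesssim(\ln n)^{-2}$. Outside this event, all iterates and their average lie in the ball.

**Risk.** An input $(z_j)$ contributes $\eta\sum_jH_jz_j$ to the tail average, where
$$H_j=\frac2n\sum_{\max(j,n/2)<k\le n}A^{k-1-j}.$$
On the eigenspace of $\Sigma$ with eigenvalue $\lambda$, we have $0\le H_j\le\min\{1,2/(t\lambda)\}$. So $\|JH_j\|^2\le2/t$ and $\|JH_jJ^*\|\le2/t$. Lemma 13, (18) and (16) give, respectively,
$$\mathbb E\|J\bar w^\xi\|^2\lesssim\frac Nn,\qquad\mathbb E\|J\bar w^\zeta\|^2\lesssim\frac{t^{1-s}}t,\qquad\mathbb E\|J\bar w^e\|^2\lesssim\varepsilon^2(R^2+\bar Q).$$
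Each is $O(t^{-s})$. Combining these bounds with (17), (2) and Markov's inequality proves the theorem. ∎

### B.3 Proof of Theorem 6

Constants here may depend on $\delta$. Let $R=\ln n$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm and $\hat J_w$ the tangent operator for that norm.

**Empirical linearization.** Since $n\le m$, w.o.p. all sample points are regular, so (9) holds at each of them. It remains to redo (11). Consider one class $K$, with $k\lessapprox b^{-2}$ and $\tau=3Rb$. We bound its empirical norm in two ways.

First, Chernoff's bound gives $\langle Y_i,Y_j\rangle_n\lesssim\langle Y_i,Y_j\rangle+\ln^2m/n$ w.o.p. for all pairs and all dyadic $b$. So
$$b^2\Big\|\sum_KY_j\Big\|_n^2\lessapprox m^{2/(d+3)}+\frac1{nb^2}.$$

Second, decompose a unit vector into dyadic classes and apply Lemma 10. This shows that the Gram matrix of $Y_1,\dots,Y_m$ has norm $\lessapprox m\tau^2+1$. At each sample point, $\sum_jY_j(x)\lessapprox m\tau+1$ w.o.p., since this count is conditionally binomial with mean $O(m\tau)$. Truncate to points with this property and apply (C2). We obtain
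$$b^2\Big\|\sum_KY_j\Big\|_n^2\lessapprox1+mb^2+mb/n .$$

The smaller of the two bounds is $\lessapprox m^{2/(d+3)}+\sqrt{m/n}+m^{2/3}/n$. Hence $\hat\varepsilon=\sup_{|w|\le R}\|\hat J_w-\hat J\|$ satisfies
$$\hat\varepsilon^2\lessapprox m^{-\frac{d+1}{d+3}}+(mn)^{-1/2}+m^{-1/3}n^{-1}.$$
By the width condition, $\hat\varepsilon$ and $\varepsilon(R)$ are both at most $1/(tR)$.

**The linear iteration.** Put $\hat A=I-\eta\hat J^*\hat J$, $k_1=\lceil t/\eta\rceil$ and $|z|_*=\|\hat Jz\|_n+t^{-1/2}|z|$. Lemma 11, with $n$ in place of $m$, gives $\|Jz\|\le|z|_*$ for all $z$, with probability tending to one.

By Lemma 13, $f^*=Jw^*+h_0$ with $|w^*|\lesssim1$ and $\|h_0\|\lesssim t^{-1/2}$. The iterates $v_k$ of gradient descent for the linearized model satisfy
$$v_k-w^*=-\hat A^kw^*+\eta\sum_{j<k}\hat A^j\hat J^*(h_0+\xi).$$
The $*$-norm of the last term increases with $k$. At $k=k_1$, its mean square is at most
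$$C\|h_0\|^2+\frac Cn\,\mathbb E\sum_i\min\{1,t\lambda_i(\hat J^*\hat J)\}\lesssim\frac1t .$$
Here we used the concavity of this trace function and Lemma 13. Also $|\hat A^{k_1}w^*|_*\lesssim t^{-1/2}$. So with probability at least $1-\delta/2$,
$$\max_{k\le k_1}|v_k|\lesssim1,\qquad|v_{k_1}-w^*|_*\lesssim t^{-1/2},\qquad\|y\|_n\lesssim1.$$

**Comparison.** Let $w_k$ be the displacement of the network after $k$ steps, and let $z_k=w_k-v_k$. Then $z_{k+1}=\hat Az_k-\eta e_k$, where
$$e_k=\hat J^*(f_{w_k}-\hat Jw_k)+(\hat J_{w_k}-\hat J)^*(f_{w_k}-y).$$
As long as $|w_k|\le R$, we have $\|f_{w_k}\|_\infty\lesssim R$. By the empirical version of (2), $|e_k|\lesssim\hat\varepsilon R\le1/t$. Induction gives $|z_k|\lesssim1$ for all $k\le k_1$, so the iterates never leave the ball. Moreover,
$$|z_{k_1}|_*\lesssim\frac\eta t\sum_{j<k_1}\big(\|\hat J\hat A^j\|+t^{-1/2}\big)\lesssim t^{-1/2}.$$
With (2), this gives $\|f_{w_{k_1}}-f^*\|\lesssim t^{-1/2}$. ∎

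## Appendix C. Auxiliary Results

**(C1)** (Anderson, 1955.) Let $X,Y$ be centered Gaussian vectors with $\operatorname{Cov}X\succeq\operatorname{Cov}Y$. Then $\mathbb P(X\in B)\le\mathbb P(Y\in B)$ for every symmetric convex set $B$.

**(C2)** (Tropp, 2015, Chapter 7; Minsker, 2017.) Let $X_j$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|X_j\|\le b$ and $\sum_j\mathbb EX_j^2\preceq V$, where $\|V\|\le v$. For $u\ge1$, we have $\|\sum_jX_j\|\lesssim\sqrt{vu}+bu$ with probability at least $1-C(1+\operatorname{tr}V/v)e^{-u}$.

**(C3)** (Tropp, 2015, Theorem 4.1.1, and the dual Sudakov inequality in Ledoux and Talagrand, 1991, Section 3.3.) Let $N_i$ be finitely many $p\times q$ matrices such that $\sum_i N_iN_i^\top$ and $\sum_i N_i^\top N_i$ have norm at most $v$. For independent standard normal $\gamma_i$,
$$\ell:=\mathbb E\Big\|\sum_i\gamma_iN_i\Big\|\le\sqrt{2v\ln(p+q)}.$$
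The set $\{\sum_i z_iN_i:|z|\le1\}$ is covered by $\exp(C\ell^2/r^2)$ operator-norm balls of radius $r$.

**(C4)** (Krahmer et al., 2014, Theorem 3.1, with Dudley's bound.) Let $\mathcal A$ be a set of matrices with operator norms at most $b$ and Hilbert–Schmidt norms at most $r$. Let $\Gamma=b+\int_0^b\sqrt{\ln\mathcal N(z)}\,dz$, where $\mathcal N(z)$ is the operator-norm covering number of $\mathcal A$. For $W\sim N(0,I)$ and $u\ge1$, with probability at least $1-2e^{-u}$,
$$\sup_{A\in\mathcal A}\big||AW|^2-\|A\|^2_{\rm HS}\big|\lesssim u\,\Gamma(\Gamma+r).$$

**(C5)** (Ledoux and Talagrand, 1991, Theorem 6.20.) For independent centered random vectors $X_j$ and $q\ge2$,
$$\Big(\mathbb E\Big|\sum_jX_j\Big|^q\Big)^{1/q}\lesssim q\Big(\mathbb E\Big|\sum_jX_j\Big|+\big(\mathbb E\max_j|X_j|^q\big)^{1/q}\Big).$$

## References

- Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
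- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
- Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.
- Z. Chen, Y. Cao, D. Zou and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? *ICLR*, 2021.
- A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 2016.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.
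- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Li, Z. Yu, G. Chen and Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR* 25, 2024. arXiv:2305.02657.
- C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.
- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- M. Nguyen and N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. *J. Statist. Plann. Inference*, 2024.
- A. Nitanda and T. Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. *ICLR*, 2021.
- D. M. Oberlin and E. M. Stein. Mapping properties of the Radon transform. *Indiana Univ. Math. J.*, 1982.
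- A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026a.
- J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft and Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026b.
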